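# Reversing a Network with Latent Factors: Limits on Identifying Peer Effects without Network Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Griffith and Peng (2021) propose to identify a peer network from the covariance of outcomes under $R$ latent factors, provided that direct and common-influence ties have density below about $1/(4R)$. For every $R$, we construct networks that exceed this bound by a vanishing fraction and in which suitable factors reverse every link. These networks have equal, positive weights, and without factors they are identified among nonnegative networks. Each of the $N$ agents has only about $\sqrt{N/(2R)}$ neighbors.

The same scale governs a broad class of networks. Suppose that peer effects are nonnegative, that multipliers and variances are bounded, and that every agent has on the order of $d$ neighbors and peers, with weights of order $1/d$ and few short paths between any two agents. Whatever the loadings, the weights between neighbors are identified up to an error of $O(Rd^2/N)$ per agent, even against dense alternatives. This rate is attained when each of $R$ equal, separate groups has its own factor with positive loadings of order one, and pairs of agents have boundedly many common neighbors. If instead the factors are pervasive and cancel in an average with comparable positive weights, and $d$ is below a small multiple of $\sqrt N$, the network is point identified.

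## 1 Introduction

Peer networks are costly to measure, and a growing literature tries to recover them from panel data. Leading methods rely on exogenous covariates (Manresa, 2016; de Paula, Rasul and Souza, 2025). Griffith and Peng (2021), hereafter GP, use only the covariance of outcomes and allow for $R$ latent factors. Their conditions concern what we call the *augmented network*, which joins two agents if they are linked or influence a common third agent. Their Theorem 1 asserts identification when this network obeys a degree bound and has fewer than

$$\frac{N(N/R-2)}{4} \tag{1}$$

ordered pairs.

The number in (1) comes from Turán's Theorem and may look like an artifact of the proof. We ask how far it can be relaxed. The question needs some care, because the theorem as stated fails for a reason unrelated to factors: covariances do not reveal the direction of a lone link (Section 2.3). Our interest is in networks that are identified in the absence of factors, and in what the factors take away.

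We obtain four results. First, projective planes give networks in which $R$ factors reverse every link, and whose augmented size is (1) times $1+o(1)$ (Theorem 1). Hence no density condition meant to hold at all parameter values can have a constant larger than $1/4$. Among suitably regular networks without 3- or 4-cycles, total reversal is impossible below (1), so the example is asymptotically optimal there (Lemma 3). The peer network itself is very sparse, with density of order $(RN)^{-1/2}$.

Second, failure is not confined to special designs. Take any nonnegative network with bounded multipliers and variances, degree of order $d$, and weights of order $1/d$, with $d$ above a constant. A single factor with positive loadings of order one allows a share of order $\min\{1,d^2/(\chi N)\}$ of the link weight to change direction, where $\chi$ bounds the number of common neighbors (Theorem 2). The alternative network puts weights of order $1/N$ on unlinked pairs.

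Third, we prove a matching upper bound. If the true network also has few short paths between any two agents, then every equivalent nonnegative structure with bounded multipliers and variances errs on the true links by $O(Rd^2/N)$ per agent (Theorem 3). The loadings are arbitrary, and the alternative may be dense. For sufficiently connected random networks with one positive factor, this places the breakdown of identification between mean degrees $\sqrt N$ and $\sqrt{N\log N}$.

Fourth, the signs of the loadings matter. In the setting of Theorem 3, pervasive factors that cancel in an average with comparable positive weights cause no error at all, provided $d\le c\sqrt N$ (Theorem 4).

Apart from GP, the closest work is Frot, Nandy and Maathuis (2019). They remove pervasive confounders by the sparse plus low-rank method of Chandrasekaran, Parrilo and Willsky (2012), and then recover the Markov equivalence class of an acyclic network. For matrix decomposition, conditions of the form "rank times degree is small relative to $N$" are familiar (Hsu, Kakade and Zhang, 2011). These results require incoherent loadings and concern the sparse matrix, which need not determine the network. More recently, Asiaee et al. (2026) identify equivalence classes of acyclic models with sparse confounding, at generic parameters, by minimizing the number of edges. Our bounds allow feedback, concern the link weights themselves, and use no genericity. We know of no earlier example attaining (1), and no earlier sharp rate for the identified set in this model.

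Several ingredients are borrowed. Trading a common shock for dependence on the population mean is the reflection problem of Manski (1993). Ghassami et al. (2020) generate equivalent cyclic models by rotating structural equations. Lodhia et al. (2023) use the fact that, with nonnegative coefficients in an acyclic model, a positive entry of the precision matrix signals a common follower. That nonnegativity can stand in for sparsity is a theme of compressed sensing (Donoho and Tanner, 2005).

Section 2 sets up the model, Section 3 gives the negative results, and Section 4 gives the matching bound. Extensions are in Section 5 and open questions in Section 6. Appendix A contains all proofs.

## 2 Model Set-up

### 2.1 Base

As in GP, the outcomes of $N$ agents satisfy

$$y_t=\Gamma y_t+\eta f_t+\varepsilon_t. \tag{2}$$

The matrix $\Gamma$ has zero diagonal and spectral radius below one, and $\eta$ is $N\times R$. The factors $f_t$ have identity covariance and are uncorrelated with $\varepsilon_t$, which has covariance $U=\operatorname{diag}(u_i)$ with all $u_i>0$. We call $(\Gamma,U,\eta)$ a *structure*, and write

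$$G=(I-\Gamma)^{-1},\qquad V=GUG',\qquad K=V^{-1}=(I-\Gamma')U^{-1}(I-\Gamma).$$

A prime denotes transposition, so $\Gamma'$ is the network with all links reversed. A tilde marks the quantities belonging to a second structure.

**Definition 1.** Agent $j$ is a *peer* of $i$ if $\Gamma_{ij}\ne0$. Two agents are *neighbors*, written $i\sim j$, if either is a peer of the other. The *augmented network* $H(\Gamma)$ is the set of ordered pairs of distinct agents who are neighbors or are both peers of some agent.

For $\Gamma\ge0$, $H(\Gamma)$ is GP's edge set $E(\Gamma)\cup E(\Gamma')\cup E(\Gamma'\Gamma)$, also known as the moral graph. Paths and cycles refer to the undirected graph of neighbors. Sums over $i\sim j$ run over ordered pairs.

The symbols $\le$, $\min$ and $|M|$ apply to matrices entry by entry, and $J=\mathbf 1\mathbf 1'$. We write $\|M\|_{1,1}=\sum_{ij}|M_{ij}|$, and $\|M\|$ for the largest absolute row or column sum of $M$. The latter norm is submultiplicative and dominates the spectral norm. It also satisfies $\|XMY\|_{1,1}\le\|X\|\,\|M\|_{1,1}\|Y\|$.

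### 2.2 What Is Observed

The researcher knows $R$ and observes $\Omega=\mathbb E[y_ty_t']=V+G\eta\eta'G'$. Two structures are *equivalent* if they have the same $\Omega$.

**Lemma 1.** The following statements are equivalent.

[1] There are $N\times R$ loadings that make $(\Gamma,U,\eta)$ and $(\tilde\Gamma,\tilde U,\tilde\eta)$ equivalent.

[2] $\tilde V-V$ has at most $R$ positive and at most $R$ negative eigenvalues.

[3] The same is true of $\tilde K-K$.

### 2.3 No Factors: Two Simple Examples

Let $0<\gamma<1$, let the only link be $\Gamma_{12}=\gamma$, and set $u_1=1-\gamma^2$, with all other variances equal to one. Exchanging agents 1 and 2 reverses the link and leaves $V$ unchanged. This is ordinary Markov equivalence (Verma and Pearl, 1990), and it contradicts GP's Theorem 1 as stated. The gap is in their Lemma 1, which treats $(I-\Gamma')U^{-1/2}$ as the symmetric square root of $K$.

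Other networks do not have this problem.

**Lemma 2.** Suppose that $\Gamma\ge0$ and that each agent is either a *leader*, with no peers, or a *follower*, with at least two peers, all of them leaders. If $\tilde\Gamma\ge0$ and $\tilde V=V$, then $(\tilde\Gamma,\tilde U)=(\Gamma,U)$.

This elementary fact holds at any density. For such networks, any failure of identification among nonnegative structures is due to the factors.

## 3 Non-Identification

### 3.1 A Necessary Condition for Reversal

We begin by asking how dense the augmented network must be before factors can reverse all links.

**Lemma 3.** Suppose that $\Gamma$ has no reciprocated links, no isolated agents, and no cycles of length three or four. Let $\tilde\Gamma$ have exactly the reversed links, with any nonzero weights, and suppose that no agent has exactly one peer in either network. If the two networks belong to equivalent structures with $R\ge1$ factors, then some agent has degree at least $N/(2R)-1$ in $H(\Gamma)\cup H(\tilde\Gamma)$. If all agents have the same degree in this union, then

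$$\max\{|H(\Gamma)|,|H(\tilde\Gamma)|\}\ge\frac{N(N/R-2)}{4}.$$

The right-hand side is exactly GP's bound (1). Reversal changes every column of $K$, and a change of rank $2R$ can do this only if it has a long row.

### 3.2 Main Example

**Theorem 1.** Let $R\ge1$, let $q$ be a prime power, let $N=2R(q^2+q+1)$, and let $0<\beta\le1/2$. There are a network $\Gamma$ and variances $U,\tilde U$ with the following properties.

[1] Each agent has $q+1$ neighbors, and each link has weight $\beta/(q+1)$. The pair $\Gamma,\Gamma'$ meets all the graph conditions of Lemma 3, including equal degrees in the union.

[2] The augmented networks have size
$$|H(\Gamma)|=|H(\Gamma')|=\frac{N(N/R-2)}4+N(q+1).$$

[3] Without factors, $(\Gamma,U)$ and $(\Gamma',\tilde U)$ are each identified among all nonnegative networks.

[4] There are $N\times R$ loadings for which $(\Gamma,U,\eta)$ and $(\Gamma',\tilde U,\tilde\eta)$ are equivalent. Each agent loads on one factor, with a loading between $1/3$ and $2$ in absolute value. These loadings can be taken all positive, or half positive and half negative for each factor.

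The agents are the points and lines of $R$ projective planes. If lines follow points, any two lines in a plane share exactly one peer. The network then gives all pairs of lines the same covariance, just as a factor would. Reversing the links moves this covariance from the lines to the points, and a change in the loadings moves it back. The two common-influence networks together form $2R$ disjoint cliques of equal size, the extremal configuration in Turán's Theorem.

The size in [2] exceeds (1) by a factor $1+O(1/q)$. The maximum augmented degree is $N/(2R)+q$. For $R\ge2$ and large $q$, this satisfies GP's degree condition, which allows more than $0.4N$. For $R=1$ it does not, so the example then bears on their density condition alone.

The network is special, but for $R=1$ the loadings need not be. Rescaling outcomes by a positive diagonal matrix $S$ turns a structure into $(S\Gamma S^{-1},S^2U,S\eta)$. Thus every positive loading vector occurs in some totally reversible structure.

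### 3.3 General Networks

From here on, $\kappa\ge1$ is fixed. The letters $c,C$ denote positive constants that depend only on $\kappa$ and may change from line to line.

**Assumption 1.** $\Gamma\ge0$, $\|G\|\le\kappa$, and $1/\kappa\le u_i\le\kappa$ for all $i$.

The bound on the multiplier matrix $G$ is standard in spatial econometrics (Lee, 2004).

**Assumption 2.** Each agent has at most $d$ neighbors, each weight is at most $\kappa/d$, and each nonzero row of $\Gamma$ sums to at least $1/\kappa$.

**Definition 2.** A *rival* of the true structure is an equivalent structure with $N\times R$ loadings that satisfies Assumption 1 with $2\kappa$ in place of $\kappa$. Its *link error* is

$$\operatorname{err}(\tilde\Gamma)=\frac1N\sum_{i\sim j}|\tilde\Gamma_{ij}-\Gamma_{ij}|,$$

where $\sim$ refers to the true network.

Rivals face no restriction on density or degree. The link error counts only true neighbors, so a rival cannot make it large just by adding faint links elsewhere.

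**Theorem 2.** Let Assumptions 1 and 2 hold with $d\ge C$. Suppose that any two agents have at most $\chi$ common neighbors, where $\chi\ge1$. Suppose also that the agents form $R$ groups of equal size with no links between groups, and that factor $r$ has loadings in $[1/\kappa,\kappa]$ on group $r$ and zero elsewhere. Then some rival has

$$\operatorname{err}(\tilde\Gamma)\ge c\,\min\Big\{1,\frac{Rd^2}{\chi N}\Big\}\cdot\frac{\|\Gamma\|_{1,1}}{N}.$$

If every agent has peers, the last factor is at least $1/\kappa$. For $R=1$, the theorem covers every network satisfying the two assumptions, and loadings ranging over a full cube.

To see why it holds, take $R=1$. The rival attributes part of the common shock to influence of order $1/N$ between all pairs. It then rotates the structural equations so that a share $\vartheta$ of each link changes direction. This rotation alone would create negative weights of order $\vartheta\chi/d^2$. The diffuse influence absorbs them as long as $\vartheta\chi/d^2$ is small relative to $1/N$.

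## 4 A Matching Bound

### 4.1 Conditions and Lemmas

An upper bound needs a further condition. If $\Gamma$ is circulant and $U=I$, then $\Gamma$ and $\Gamma'$ have the same covariance even without factors. The next assumption rules out this kind of local redundancy.

**Assumption 3.** Any two distinct agents are joined by at most $\epsilon d$ paths of length at most three, where $\epsilon d\ge1$.

We measure the effect of the factors in the norm dual to $\|\cdot\|$:

$$\tau(M)=\max\Big\{\sum_{ij}M_{ij}Y_{ij}:\ \|Y\|\le1\Big\}.$$

**Lemma 4.** The norm $\tau$ has the following properties.

[1] It is invariant under transposition, depends only on $|M|$, and is monotone in $|M|$. Moreover, $\sum_{ij}|M_{ij}|Y_{ij}\le\|Y\|\tau(M)$.

[2] $\tau(XMY)\le\|X\|\,\|Y\|\,\tau(M)$.

[3] If $|M_{ij}|\le a_i+b_j$ with $a,b\ge0$, then $\tau(M)\le\sum_ia_i+\sum_jb_j$.

[4] $\tau(M)\le\operatorname{rank}(M)\,\|M\|$.

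Part [4] lets us dispense with incoherence. The next lemma says that the network depends stably on $V$ in this norm.

**Lemma 5.** There is $\epsilon_0=\epsilon_0(\kappa)>0$ with the following property. Let $(\Gamma,U)$ satisfy Assumptions 1–3 with $\epsilon\le\epsilon_0$, and let $(\tilde\Gamma,\tilde U)$ satisfy Assumption 1 with $2\kappa$ in place of $\kappa$. Put

$$z=\sum_{i\sim j}|\tilde\Gamma_{ij}-\Gamma_{ij}|+\sum_i|\tilde u_i-u_i|.$$

Then $z\le Cd^2\,\tau(\tilde V-V)$. Moreover, $|\tilde\Gamma-\Gamma|\le F+C|\tilde V-V|$ for some $F\ge0$ with $\|F\|_{1,1}\le Cz$.

The proof sets two facts against each other. The entries of $K$ between neighbors nearly fix the total weight on the links. The entries at distance two nearly bound each product $\tilde\Gamma_{ki}\tilde\Gamma_{kj}$ from below. This second bound survives when the rival adds a direct link between $i$ and $j$, because that link can only lower $\tilde K_{ij}$. To keep the products up, a rival that removes weight from some links must add substantially more to others, which the first fact forbids.

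### 4.2 Main Result

**Theorem 3.** Let Assumptions 1–3 hold with $\epsilon\le\epsilon_0$, and let $\eta$ be any $N\times R$ matrix. Then every rival satisfies

$$\operatorname{err}(\tilde\Gamma)\le C\,\frac{Rd^2}{N}.$$

If each agent has at most $\tilde d$ neighbors in the rival, then also $\|\tilde\Gamma-\Gamma\|_{1,1}\le CR(d^2+\tilde d)$.

### 4.3 Discussion of the Bounds

When $\chi$ is bounded and every agent has peers, Theorems 2 and 3 agree up to a constant. In that case $d^2/N$ is also the order of the augmented density. The largest possible link error is then of order $R$ times that density, until it saturates at a constant. The scale $1/R$ in GP's condition is therefore a feature of the model. It corresponds to only about $\sqrt{N/R}$ peers per agent.

## 5 Extensions and Special Cases

### 5.1 Loadings of Both Signs

Theorem 2 uses a shock that moves everyone in the same direction, as positive peer effects do. We now consider the opposite case.

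**Assumption 4.** Each row of $\eta$ has Euclidean length at most $\kappa$, and each eigenvalue of $\eta'\eta$ is at least $N/\kappa$. Moreover, $w'\eta=0$ for some $w\in[1/\kappa,\kappa]^N$.

With one factor and bounded loadings, this holds for a suitable $\kappa$ whenever a fixed share of agents has loadings of each sign that are bounded away from zero.

**Theorem 4.** Let Assumptions 1–4 hold with $\epsilon\le\epsilon_0$ and $d^2\le cN$. Then every rival has $\tilde\Gamma=\Gamma$, $\tilde U=U$ and $\tilde\eta\tilde\eta'=\eta\eta'$.

This is the conclusion GP sought, obtained under different assumptions. The two smallness conditions cannot both be dropped. For $R=1$ and $\beta=1/2$, the mixed-sign example of Theorem 1 satisfies Assumptions 1–4 with an absolute $\kappa$, with $\epsilon=1$, and with $d^2/N\to1/2$.

### 5.2 Random Networks

**Corollary 1.** Fix $\beta\in(0,1)$, $a\in(0,1/2)$ and $\kappa\ge\max\{4/(1-\beta),1/\beta\}$. Link each unordered pair independently with probability $\lambda/N$, where $C\log N\le\lambda\le N$. Let $\Gamma$ be $\beta$ times the row-normalized adjacency matrix, let $U=I$, and let there be one factor with loadings in $[1/\kappa,\kappa]$. Let $r$ be the supremum of the link error over all rivals. With probability tending to one as $N\to\infty$:

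[1] $r\le C\lambda^2/N$.

[2] If $\lambda\le N^{1/2-a}$, then $r\ge ca\lambda^2/N$.

[3] If $\lambda\ge\sqrt{N\log N}$, then $r\ge c$.

### 5.3 The Social Multiplier

A factor can also conceal feedback. Define the average multiplier as $\mathbf 1'G\mathbf 1/N$.

**Proposition 1.** Let $q$ be a prime power, let $N=2(q^2+q+1)$, and let $0<\alpha<1$. There are two equivalent one-factor structures with nonnegative weights and the same $(q+1)$-regular graph of neighbors. The first is a homoskedastic, undirected linear-in-means model with peer coefficient $\alpha$ and average multiplier $1/(1-\alpha)$. The second has no feedback and an average multiplier below $2$.

Knowing who is linked to whom does not help here. Nor must $N$ be large: $q=9$ gives 182 agents and density $0.055$. The village in GP's main simulation has 178 households and density $0.053$.

## 6 Discussion

The two negative results are complementary. In Theorem 1 both networks are sparse, but they are carefully chosen. In Theorem 2 the true network is general, but the rival has many faint links. Neither rules out identification at higher densities for generic parameters under exact sparsity. They show that such a result cannot extend to all parameter values, and that with a positive common shock it cannot survive allowing weights of order $1/N$.

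Three questions remain. Assumption 3 excludes strongly clustered networks, for which the right rate may differ. Corollary 1 leaves a gap of $\sqrt{\log N}$ in the critical degree. Finally, we treat the covariance as known and do not address estimation.

## A Proofs

### Lemma 1

Put $\Xi=G\eta$ and $\tilde\Xi=\tilde G\tilde\eta$, which range over all $N\times R$ matrices. Equivalence means that $\tilde V-V=\Xi\Xi'-\tilde\Xi\tilde\Xi'$. A symmetric matrix has this form exactly when [2] holds.

Next, write $V=TT'$ and $\tilde V=TST'$ with $S$ positive and diagonal. Then $\tilde V-V$ is congruent to $S-I$, and $\tilde K-K$ is congruent to $S^{-1}-I$. The diagonal entries of these two matrices have opposite signs, so [2] and [3] are equivalent. □

### Lemma 2

Since $\tilde G=\sum_m\tilde\Gamma^m\ge0$, we have $V=\tilde\Gamma V+\tilde U\tilde G'\ge\tilde\Gamma V$. Suppose that $\tilde\Gamma_{ik}>0$ for some leader $i$. There is a leader $j\ne i$ with $V_{kj}>0$: take $j=k$ if $k$ is a leader, and otherwise take a true peer of $k$ other than $i$. Then $V_{ij}\ge\tilde\Gamma_{ik}V_{kj}>0$. This is impossible, because distinct leaders are uncorrelated. So the leaders' rows of $\tilde\Gamma$ vanish.

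Index the follower block by 1 and the leader block by 2. Then $\tilde U_{22}=V_{22}=U_{22}$, and

$$U_{11}=V_{11}-V_{12}V_{22}^{-1}V_{21}=\tilde G_{11}\tilde U_{11}\tilde G_{11}'\ge\tilde\Gamma_{11}\tilde U_{11}.$$

The left side is diagonal, so $\tilde\Gamma_{11}=0$ and $\tilde U_{11}=U_{11}$. Finally, $\tilde\Gamma_{12}=V_{12}V_{22}^{-1}=\Gamma_{12}$. □

### Lemma 3

Let $M=\tilde K-K$. By Lemma 1 it has rank at most $2R$. Its off-diagonal support lies in $H(\Gamma)\cup H(\tilde\Gamma)$.

Every agent $i$ is a peer of some $k$ in one of the two networks, say $\Gamma$. Let $j$ be another peer of $k$ in that network. Then $i\not\sim j$, and $k$ is their only common neighbor. Hence $K_{ji}=\Gamma_{ki}\Gamma_{kj}/u_k\ne0$, while $\tilde K_{ji}=0$ because $\tilde\Gamma_{ki}=0$. So no column of $M$ vanishes.

Choose at most $2R$ rows that span the row space of $M$. Their supports cover all $N$ columns, so one of them has at least $N/(2R)-1$ nonzero off-diagonal entries. If all degrees in the union are equal, the union has at least $N(N/(2R)-1)$ ordered pairs. One of the two augmented networks contains at least half of them. □

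### Theorem 1

It suffices to treat $R=1$ and then take $R$ disjoint copies, each with its own factor.

**Step 1: The network.** Let $n=q^2+q+1$ and $\gamma=\beta/(q+1)$. Let $P$ be the $n\times n$ line–point incidence matrix of the projective plane over the field with $q$ elements. Each row and column of $P$ sums to $q+1$, and $PP'=P'P=qI+J$. Put $s=1-q\gamma^2>0$ and

$$\Gamma=\begin{bmatrix}0&\gamma P\\0&0\end{bmatrix},\qquad U=\begin{bmatrix}sI&0\\0&I\end{bmatrix},\qquad \tilde U=\begin{bmatrix}I&0\\0&sI\end{bmatrix}. \tag{A.1}$$

The graph of neighbors is bipartite and has no 4-cycles, and each agent has $0$ or $q+1$ peers. The network $H(\Gamma)$ consists of the neighbor pairs and all pairs of points. The network $H(\Gamma')$ consists of the neighbor pairs and all pairs of lines. This proves [1].

With $R$ copies, each augmented network has $Rn(n-1)+2Rn(q+1)$ ordered pairs. Since $N=2Rn$, this is [2]. Lemma 2, applied to the union of the copies, gives [3].

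**Step 2: The factor.** Since $\Gamma^2=0$, we have $G=I+\Gamma$ and $\tilde G=I+\Gamma'$. Therefore

$$V=\begin{bmatrix}I+\gamma^2J&\gamma P\\\gamma P'&I\end{bmatrix},\qquad \tilde V=\begin{bmatrix}I&\gamma P\\\gamma P'&I+\gamma^2J\end{bmatrix}.$$

Let $t=\pm\sqrt{1+\gamma^2}$, and set

$$\eta=\begin{bmatrix}(1-\beta t)\mathbf 1\\ t\mathbf 1\end{bmatrix},\qquad \tilde\eta=\begin{bmatrix}t\mathbf 1\\(1-\beta t)\mathbf 1\end{bmatrix}.$$

Then $G\eta=(\mathbf 1',t\mathbf 1')'$ and $\tilde G\tilde\eta=(t\mathbf 1',\mathbf 1')'$. Both structures have covariance

$$\Omega=\begin{bmatrix}I+t^2J&\gamma P+tJ\\\gamma P'+tJ&I+t^2J\end{bmatrix}.$$

Since $1\le|t|\le1.02$ and $\beta\le1/2$, we have $1-\beta t\in[1/3,2]$. The two signs of $t$ give the two cases of [4]. □

### Theorem 2

The construction can be carried out in each group separately, so take $R=1$. Let $W$ be the adjacency matrix of the graph of neighbors divided by $d$, and put

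$$D=U^{-1/2},\qquad A=D\Gamma,\qquad B=D-A,\qquad b=D\eta.$$

Write $D_i$ for the diagonal entries of $D$. Then $\Omega=B^{-1}(I+bb')(B^{-1})'$. Let $\delta>0$ be sufficiently small in terms of $\kappa$. The constants in Steps 1–3 do not depend on $\delta$.

**Step 1: Replace part of the factor by diffuse influence.** The vector $h=(B^{-1})'\mathbf 1=U^{1/2}G'\mathbf 1$ has entries in $[c,C]$, as does $b$. Let $v=h/\sqrt{h'h}$ and $\omega=\delta/\sqrt N$, and define

$$g=b\sin\omega-v(1-\cos\omega),\qquad \hat b=b\cos\omega-v\sin\omega.$$

Since $v$ is a unit vector,

$$(I+gv')(I+gv')'=I-vv'+(g+v)(g+v)'.$$

Since $g+v=b\sin\omega+v\cos\omega$, we also have $(g+v)(g+v)'+\hat b\hat b'=bb'+vv'$. Hence

$$I+bb'=(I+gv')(I+gv')'+\hat b\hat b'.$$

The entries of $g$ lie in $[c\omega,C\omega]$, so $0<v'g\le C\delta$. Using $v'B=\mathbf 1'/\sqrt{h'h}$, we obtain

$$B_1:=(I+gv')^{-1}B=B-p\mathbf 1',\qquad p=\frac{g}{(1+v'g)\sqrt{h'h}}.$$

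Thus $c\delta/N\le p_i\le C\delta/N$ for all $i$. With $\xi=B^{-1}\hat b$,

$$\Omega=(B_1'B_1)^{-1}+\xi\xi'. \tag{A.2}$$

**Step 2: Rotate the equations.** Put $\vartheta=\delta^2\min\{1,d^2/(\chi N)\}$. Order each pair of neighbors as $(i,j)$ with $A_{ij}\ge A_{ji}$, and let $S$ be the resulting set of ordered pairs. Define a skew-symmetric matrix $X$ by $X_{ij}=-X_{ji}=\vartheta A_{ij}/D_j$ for $(i,j)\in S$, with zeros elsewhere.

Let $\tilde B=e^XB_1$. Since $e^X$ is orthogonal, $\tilde B'\tilde B=B_1'B_1$. Expanding,

$$\tilde B=B+XD-p\mathbf 1'+Y,\qquad Y=-XA+(e^X-I-X)B-(e^X-I)p\mathbf 1'.$$

We have $|X|\le C\vartheta W$, $A\le CW$, $|B|\le C(I+W)$ and $\|W\|\le1$. The bound on common neighbors gives $W^2\le I/d+\chi J/d^2$. Multiplying repeatedly by $W$ gives $W^m\le2\chi J/d^2$ for all $m\ge3$. Summing the exponential series,

$$|Y|\le C\vartheta\Big(\frac Id+\frac{\chi J}{d^2}+\frac{\delta J}{N}\Big)\le\frac{C\vartheta}{d}I+\frac{C\delta^2}{N}J. \tag{A.3}$$

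Take $\delta$ so small that $C\delta^2/N\le\min_ip_i$.

**Step 3: The result is a rival.** Write $\tilde B=\tilde D-\tilde A$, where $\tilde D$ is diagonal and $\tilde A$ has zero diagonal. By (A.3),

$$\tilde A_{ij}\ge A_{ij}-X_{ij}D_j\ge0\quad(i\ne j),\qquad D_i-C\delta\le\tilde D_i\le D_i+C\vartheta/d. \tag{A.4}$$

Set $\tilde U=\tilde D^{-2}$, $\tilde\Gamma=\tilde D^{-1}\tilde A\ge0$ and $\tilde\eta=(I-\tilde\Gamma)\xi$. By (A.2), these parameters have covariance $\Omega$.

Since $\|\tilde B-B\|\le C\delta$, the variances lie in $[1/(2\kappa),2\kappa]$, and $\Delta=|\tilde\Gamma-\Gamma|$ satisfies $\|\Delta\|\le C\delta$. Hence

$$\sum_m\tilde\Gamma^m\le\sum_m(\Gamma+\Delta)^m=\sum_mG(\Delta G)^m.$$

The last series converges, with norm at most $\kappa/(1-C\delta\kappa)\le2\kappa$. So $\tilde\Gamma$ has spectral radius below one, and the structure is a rival.

**Step 4: Its link error.** For $(i,j)\in S$, (A.4) gives

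$$\tilde\Gamma_{ji}-\Gamma_{ji}\ge\frac{A_{ji}+\vartheta A_{ij}D_i/D_j}{D_j+C\vartheta/d}-\frac{A_{ji}}{D_j}\ge c\vartheta A_{ij}-\frac{C\vartheta}{d}A_{ji}.$$

Since $A_{ji}\le A_{ij}$ and $d$ exceeds a large constant, this is at least $c\vartheta A_{ij}/2$. Summing over $S$ and using $\sum_{(i,j)\in S}A_{ij}\ge\|A\|_{1,1}/2\ge c\|\Gamma\|_{1,1}$ completes the proof. □

### Lemma 4

The norm $\|Y\|$ is unchanged by transposition and by changing the signs of entries. This gives [1], and [3] follows by summing over rows and columns. Part [2] follows from $\operatorname{tr}(XMYZ')=\operatorname{tr}(M(X'ZY')')$.

For [4], let $\|Y\|\le1$. Then $\operatorname{tr}(MY')$ is a sum of at most $\operatorname{rank}(M)$ nonzero eigenvalues, each of modulus at most $\|MY'\|\le\|M\|$. □

### Lemma 5

Define $D$, $A$ and $W$ as in the proof of Theorem 2, and put $\tilde D=\tilde U^{-1/2}$ and $\tilde A=\tilde D\tilde\Gamma$. Write

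$$E=\tilde A-A,\qquad \Lambda=|\tilde V-V|,\qquad t=\tau(\Lambda),\qquad M=\tilde K-K.$$

The matrices $\Gamma,A,V,K$ and their counterparts with tildes all have norm at most $C$. Since $M=\tilde K(V-\tilde V)K$, Lemma 4 gives $\tau(M)\le Ct$. Let $V^\circ$ denote $V$ with its diagonal set to zero.

**Step 1: Covariances are spread out.** We claim that, for $l\ne i$,

$$V_{li}\le \frac Cd\le C\epsilon,\qquad \sum_{j:\,j\sim i}V^\circ_{lj}\le C\epsilon,\qquad \sum_{\substack{k:\,k\sim i\\k\ne l}}\ \sum_{\substack{j:\,j\sim k\\j\ne i}}V^\circ_{lj}\le C\epsilon. \tag{A.5}$$

We have $V=U+G\Gamma U+V\Gamma'$, $G\le\kappa V$, and $\Gamma,\Gamma'\le\kappa W$. Hence $V^\circ\le CVW$. That is, for all $l,j$,

$$V^\circ_{lj}\le\frac Cd\sum_{m:\,m\sim j}V_{lm}. \tag{A.6}$$

The first claim follows from $\|V\|\le C$.

For the second claim, sum (A.6) over the neighbors $j$ of $i$. Each $m\ne i$ occurs at most $\epsilon d$ times, and $m=i$ occurs at most $d$ times. The sum is therefore at most $C(\epsilon+V_{li})\le C\epsilon$.

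For the third claim, (A.6) leads us to count walks $i,k,j,m$ with $k\ne l$ and $j\ne i$. There are three kinds.

- If $m\notin\{i,k\}$, the walk is a path. At most $\epsilon d$ such walks end at each $m$.
- If $m=k$, then $m\sim i$ and $m\ne l$. At most $d$ such walks end at each such $m$.
- If $m=i$, then $j$ is a common neighbor of $i$ and $k$. There are at most $\epsilon d^2$ such walks.

The third sum is therefore at most $C\big(\epsilon+\sum_{m:\,m\sim i}V^\circ_{lm}+\epsilon dV_{li}\big)\le C\epsilon$.

**Step 2: Envelopes for the second network.** Nonnegativity gives $V\ge\Gamma U$ and $\tilde V\ge\tilde\Gamma\tilde U$. Hence

$$A\le CV^\circ,\qquad \tilde A\le C(V^\circ+\Lambda). \tag{A.7}$$

Let $\Gamma_*=\min(\Gamma,\tilde\Gamma)$ and $U_*=\min(U,\tilde U)$, with associated matrices $G_*$ and $V_*$. Since $\Gamma$ vanishes off the neighbor pairs,

$$\|\Gamma-\Gamma_*\|_{1,1}+\|U-U_*\|_{1,1}\le z.$$

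The identity $G-G_*=G(\Gamma-\Gamma_*)G_*$ then gives $\|V-V_*\|_{1,1}\le Cz$. Comparing Neumann series term by term gives $\tilde G\ge G_*+(\tilde\Gamma-\Gamma_*)$. Therefore $\tilde V\ge V_*+(\tilde\Gamma-\Gamma_*)U_*$, and

$$|\tilde\Gamma-\Gamma|=(\tilde\Gamma-\Gamma_*)+(\Gamma-\Gamma_*)\le C(\Lambda+V-V_*)+(\Gamma-\Gamma_*).$$

Also $E=\tilde D(\tilde\Gamma-\Gamma)+(\tilde D-D)\Gamma$. So there is $F\ge0$ with

$$|\tilde\Gamma-\Gamma|+|E|\le F+C\Lambda,\qquad\|F\|_{1,1}\le Cz. \tag{A.8}$$

The left side has zero diagonal, so we may take $F$ to have zero diagonal. This proves the second assertion of the lemma.

**Step 3: Common-influence terms.** Define

$$h^l_{ij}=\tilde A_{li}\tilde A_{lj}-A_{li}A_{lj}=E_{li}\tilde A_{lj}+A_{li}E_{lj}.$$

By (A.7) and (A.8), for any set $\mathcal L$ of agents,

$$\sum_{l\in\mathcal L}|h^l_{ij}|\le C\sum_{l\in\mathcal L}\big(F_{li}V^\circ_{lj}+F_{lj}V^\circ_{li}\big)+CQ_{ij},$$

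where $Q=\Lambda V+V\Lambda+|E|'\Lambda$. By Lemma 4, $\tau(Q)\le Ct$.

We sum this inequality in three ways: over $i=j$, over $i\sim j$, and over all paths $i,k,j$ with $\mathcal L=\{l:l\ne k\}$. In each case, the corresponding bound in (A.5) shows that the $F$ terms total at most $C\epsilon z$. The pairs $(i,j)$ are counted with multiplicities forming a matrix of norm at most $d^2$. By Lemma 4[1], the $Q$ terms total at most $Cd^2t$, as do the corresponding sums of $|M_{ij}|$.

With $\varrho=\epsilon z+d^2t$, each of the following is thus at most $C\varrho$:

$$\sum_i\Big(|M_{ii}|+\sum_l|h^l_{ii}|\Big),\qquad \sum_{i\sim j}\Big(|M_{ij}|+\sum_l|h^l_{ij}|\Big),\qquad \sum_{\text{paths }i,k,j}\Big(|M_{ij}|+\sum_{l\ne k}|h^l_{ij}|\Big). \tag{A.9}$$

**Step 4: Restrictions from the precision matrix.** Since $K=(D-A)'(D-A)$, we have $M_{ii}=\tilde D_i^2-D_i^2+\sum_lh^l_{ii}$. The first bound in (A.9) gives

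$$\sum_i|\tilde D_i-D_i|\le C\varrho. \tag{A.10}$$

For $i\ne j$,

$$M_{ij}=\sum_lh^l_{ij}-(\tilde D_i\tilde A_{ij}-D_iA_{ij})-(\tilde D_j\tilde A_{ji}-D_jA_{ji}). \tag{A.11}$$

Write $x^+$ and $x^-$ for the positive and negative parts of $x$. Define the gain and loss in row $k$ as $g_k=\sum_{i:\,i\sim k}E_{ki}^+$ and $\ell_k=\sum_{i:\,i\sim k}E_{ki}^-$. Summing (A.11) over $i\sim j$, and using (A.10) and the second bound in (A.9), gives

$$\sum_kD_k(g_k-\ell_k)\le C\varrho. \tag{A.12}$$

Call an ordered pair $(i,j)$ of neighbors of $k$ *open* if $i\ne j$ and $i\not\sim j$. For an open pair, $A_{ij}=A_{ji}=0$. Since $\tilde A\ge0$, (A.11) gives $M_{ij}\le\sum_lh^l_{ij}$. Hence

$$(h^k_{ij})^-\le|M_{ij}|+\sum_{l\ne k}|h^l_{ij}|.$$

Let $\Phi_k$ be the sum of $(h^k_{ij})^-$ over the open pairs at $k$. The third bound in (A.9) gives

$$\sum_k\Phi_k\le C\varrho. \tag{A.13}$$

**Step 5: Losses require larger gains.** We claim that

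$$\ell_k\le\tfrac23g_k+C\Phi_k. \tag{A.14}$$

If $k$ has no peers, then $\ell_k=0$. Otherwise put $a_i=A_{ki}$ and $s=\sum_ia_i\ge c$. For a fixed neighbor $i$ of $k$, at most $1+\epsilon d\le2\epsilon d$ neighbors $j$ of $k$ fail to form an open pair with $i$. Their total weight is at most $C\epsilon$, which is at most $s/4$ if $\epsilon_0$ is small.

Let $S=\{i:E_{ki}<0\}$. For $i\in S$ and any $j$,

$$-h^k_{ij}\ge a_ia_j-(a_i-E^-_{ki})(a_j+E^+_{kj})\ge E^-_{ki}a_j-a_iE^+_{kj}.$$

If $\sum_{i\in S}a_i\le s/2$, sum this over the open pairs with $i\in S$. The result is $\Phi_k\ge\frac34s\ell_k-\frac12sg_k$. If $\sum_{i\in S}a_i>s/2$, sum it over the open pairs with $i,j\in S$, for which $E^+_{kj}=0$. The result is $\Phi_k\ge s\ell_k/4$. Either case gives (A.14).

**Step 6: Conclusion.** By (A.12)–(A.14),

$$\tfrac13\sum_kD_kg_k\le\sum_kD_k(g_k-\ell_k)+C\sum_k\Phi_k\le C\varrho.$$

Applying (A.14) again gives $\sum_k(g_k+\ell_k)\le C\varrho$. Together with (A.10), this yields $z\le C\epsilon z+Cd^2t$. Taking $\epsilon_0\le1/(2C)$ completes the proof. □

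### Theorem 3

For a rival, $\tilde V-V$ has rank at most $2R$ by Lemma 1, and it has norm at most $C$. Lemma 4[4] gives $\tau(\tilde V-V)\le CR$. Lemma 5 then gives $z\le CRd^2$, which is the first claim.

For the second claim, sum the inequality $|\tilde\Gamma-\Gamma|\le F+C|\tilde V-V|$ over the links of $\tilde\Gamma$. By Lemma 4[1], the result is at most $Cz+C\tilde dR$. The remaining nonzero entries of $\tilde\Gamma-\Gamma$ lie on true links and contribute at most $z$. □

### Theorem 4

Fix a rival, and let $z$ be as in Lemma 5.

**Step 1: The rival has little weight off the true links.** Put $\pi=(I-\Gamma')w$. Since $w'\eta=0$, we have $\pi'\Omega\pi=w'Uw$. Also $\tilde G'\pi=w+v$, where $v=\tilde G'(\tilde\Gamma-\Gamma)'w$. Therefore

$$w'Uw\ge\pi'\tilde V\pi=(w+v)'\tilde U(w+v)\ge w'\tilde Uw+2w'(\tilde\Gamma-\Gamma)\tilde G\tilde Uw.$$

The vectors $w$ and $\tilde G\tilde Uw$ have entries in $[c,C]$. The entries of $\tilde\Gamma-\Gamma$ off the neighbor pairs are nonnegative. Those on the neighbor pairs, together with the entries of $\tilde U-U$, total $z$ in absolute value. It follows that

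$$\|\tilde\Gamma-\Gamma\|_{1,1}\le Cz. \tag{A.15}$$

Since $\tilde G-G=\tilde G(\tilde\Gamma-\Gamma)G$, we also have $\|\tilde V-V\|_{1,1}\le Cz$.

**Step 2: The change in the factors is diffuse.** Let $\zeta=(I-\Gamma)\tilde G\tilde\eta$, and put

$$L=(I-\Gamma)(\tilde V-V)(I-\Gamma')=\eta\eta'-\zeta\zeta'.$$

Then $\|L\|\le C$ and $\|L\|_{1,1}\le Cz$. The orthogonal projection $\Pi=\eta(\eta'\eta)^{-1}\eta'$ has entries at most $C/N$ in absolute value, so $\|\Pi\|\le C$. With $\zeta_\perp=(I-\Pi)\zeta$,

$$L=L\Pi+\Pi L(I-\Pi)-\zeta_\perp\zeta_\perp'.$$

We have $|(L\Pi)_{ij}|\le(C/N)\sum_k|L_{ik}|$. By Lemma 4, the first two terms therefore have $\tau$-norm at most $Cz/N$.

For the third term, consider $(\Pi\zeta)(\Pi\zeta)'=\eta\eta'-\Pi L\Pi$. It has $R$ eigenvalues of size at least $N/\kappa-C$. This is at least $N/(2\kappa)$, because $d^2\le cN$ forces $N$ to be large. As $\Pi\zeta$ has only $R$ columns, every eigenvalue of $(\Pi\zeta)'(\Pi\zeta)$ is at least $N/(2\kappa)$. Since $(I-\Pi)L\Pi=-\zeta_\perp(\Pi\zeta)'$, the Frobenius norms satisfy

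$$\frac N{2\kappa}\|\zeta_\perp\|_F^2\le\|L\|_F^2\le\|L\|\,\|L\|_{1,1}\le Cz.$$

Each entry of a positive semidefinite matrix is at most the average of the two corresponding diagonal entries in absolute value. Lemma 4[3] thus gives $\tau(\zeta_\perp\zeta_\perp')\le\|\zeta_\perp\|_F^2\le Cz/N$.

**Step 3: Conclusion.** We have shown that $\tau(\tilde V-V)=\tau(GLG')\le Cz/N$. Lemma 5 gives $z\le Cd^2z/N$, so $z=0$ when $d^2\le cN$ with $c$ small. Then $\tilde U=U$, and (A.15) gives $\tilde\Gamma=\Gamma$. Equivalence now gives $\tilde\eta\tilde\eta'=\eta\eta'$. □

### Corollary 1

All statements below hold with probability tending to one. By Chernoff's bound, all degrees lie in $[\lambda/2,2\lambda]$, and we take $d=2\lambda$. The rows of $\Gamma^m$ sum to $\beta^m$. Since $\deg(i)(\Gamma^m)_{ij}$ is symmetric in $i$ and $j$, the columns sum to at most $4\beta^m$. Assumptions 1 and 2 follow, and $\|\Gamma\|_{1,1}=\beta N$.

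A binomial variable with mean $\mu$ reaches a level $x\ge6\mu$ with probability at most $2^{-x}$. The number of common neighbors of two agents is binomial with mean at most $\lambda^2/N$. By a union bound, we may take $\chi=6\lambda^2/N+5\log N$. Theorem 2 then gives [3].

If $\lambda\le N^{1/2-a}$, two given agents have at least $k$ common neighbors with probability at most $N^{-2ak}$. We may then take $\chi=2/a$, which gives [2].

For [1], condition on the links at two agents $i$ and $j$. Each path of length three between them uses one of at most $4\lambda^2$ possible middle links, and each middle link serves at most two such paths. By the same tail bound, every pair is joined by at most $C(\lambda^3/N+\log N)$ paths of length at most three. So Assumption 3 holds with $\epsilon=\epsilon_0$ when $C\log N\le\lambda\le c\sqrt N$, and Theorem 3 applies. For larger $\lambda$, [1] follows from the trivial bound $r\le3\kappa$. □

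### Proposition 1

Let $P$ be as in the proof of Theorem 1. Put $x=\alpha/(q+1)$ and $\mu=1+qx^2<2$. Take $(\Gamma,U)$ as in (A.1), but with $\gamma=2x/\mu$. Then $s=1-q\gamma^2=(1-qx^2)^2/\mu^2>0$. Let

$$\Gamma^*=\begin{bmatrix}0&xP\\xP'&0\end{bmatrix},\qquad U^*=s\mu I.$$

Using $PP'=P'P=qI+J$, we obtain

$$K=\frac1s\begin{bmatrix}I&-\gamma P\\-\gamma P'&I+\gamma^2J\end{bmatrix},\qquad K^*=\frac1s\begin{bmatrix}I+(x^2/\mu)J&-\gamma P\\-\gamma P'&I+(x^2/\mu)J\end{bmatrix}.$$

Since $0<x^2/\mu<\gamma^2$, the difference $K^*-K$ has one positive and one negative eigenvalue. Lemma 1 supplies one-factor loadings that make the two structures equivalent.

The rows of $\Gamma^*$ sum to $\alpha$, so its average multiplier is $1/(1-\alpha)$. Since $\Gamma^2=0$, the average multiplier of $\Gamma$ is $1+\gamma(q+1)/2=1+\alpha/\mu<2$. □
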